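# Online Resource Optimization for Fork-Join Stream Processing with Near-Optimal Buffer Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream processing application is a directed acyclic graph (DAG) of components that share a resource budget and exchange tuples through buffers. When cloud interference changes their capacities, a clairvoyant controller can use the buffers to run each component while it is cheap. We ask how much extra buffer an online controller needs to make up for not knowing the future. We consider layered fork-join DAGs with $M$ components, fixed selectivities and free reconfiguration. Capacities vary arbitrarily and are revealed at the start of each slot. For every fixed $\varepsilon\in(0,1/4]$, our scheme *Pacer* delivers a $1-\varepsilon$ fraction of the offline optimum, minus a horizon-independent term, using buffers $O(\log^{3/2}M\log\log M)$ times larger. We also prove that a factor $\Omega(\log^{3/2}M)$ is necessary on some DAGs. By comparison, the classical bounds for queue-balancing algorithms grow linearly with path length. *Pacer* is deterministic, and its bottleneck prices take quasi-polynomial time to compute.

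**CCS CONCEPTS:** Theory of computation → Online algorithms.

**KEYWORDS:** elastic stream processing, resource allocation, finite buffers, competitive analysis

## 1 INTRODUCTION

An elastic stream processor repeatedly moves resources toward its bottleneck. Liu, Xu and Lau [1] formalize this loop in *Dragster*, which first identifies bottleneck operators and then adjusts their configurations. Their analysis compares throughput slot by slot, assumes a slowly moving optimum, and represents buffers by a long-term constraint. Cloud noise affects only the measurements of capacity.

Buffers play a larger role once noise affects the capacities themselves. Suppose two consecutive operators have unit capacity in alternate slots and are stalled otherwise. The optimal throughput of each isolated slot is zero, yet a unit buffer lets one tuple through every two slots. With a shared budget, the controller must also choose which buffers to fill before the next slowdown.

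This leads to our question: *if a clairvoyant controller has buffers of size $b$, how large must an online controller's buffers be to deliver almost as many tuples?* There are three difficulties. First, backpressure signals a bottleneck through queue differences, which accumulate along a path. Second, a global priority rule is hard to calibrate, because the offline schedule may let two components at distance $d$ drift $bd$ tuples apart. Third, the bottleneck can move on all distance scales at once.

We present *Pacer*, which keeps the two-level organization of [1]. Its first level assigns bottleneck prices using all distance scales together, and its second level maximizes the priced capacity. For layered fork-join DAGs whose current capacities are known, a buffer factor $O(\log^{3/2}M\log\log M)$ suffices for any fixed throughput loss $\varepsilon\le1/4$ (Theorem 1). A factor $\Omega(\log^{3/2}M)$ is necessary in the worst case (Theorem 2). The upper bound needs neither Slater's condition nor a slowly moving optimum. Delayed or learned capacities add an explicit error term (Corollary 1).

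Section 2 discusses earlier work and Section 3 outlines *Pacer*. Section 4 gives the model. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2 RELATED WORK

*Dhalion* [2], *DS2* [3] and *Dragster* [1] adapt configurations to observed performance. None is compared with a clairvoyant schedule that carries tuples across slots. Fork-join networks with finite buffers have been studied under random service times, without resource allocation [4].

The closest guarantees come from adversarial routing. Balancing algorithms [6], which are related to backpressure [5], attain a $1-\varepsilon$ fraction of the optimal throughput with buffers $O(L/\varepsilon)$ times larger, where $L$ is the optimum's average path length [7]. We adopt this form of comparison. Neely [8] allows coupled, arbitrarily varying rates and uses a quadratic potential against a lookahead benchmark, with polynomial dependence on network size. Even and Medina [9] obtain polylogarithmic competitive ratios on grids with fixed links. These works concern routing, which overlaps with our model on chains. Even for chains, we know of no earlier buffer factor sublinear in $M$ for near-optimal throughput under a shared budget and adversarial capacities.

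Our tools draw on two other areas. Multiscale entropic potentials come from metrical task systems (MTS) [10, 11], and telescoping volume ratios come from tree embeddings [12]. Our hard topology is the recursive six-cycle of Bubeck, Coester and Rabani [13], who showed that $\log^2M$ is the worst-case competitive ratio for MTS. The smaller exponent here comes from adding squared sensitivities over scales, as in composition theorems for differential privacy [14, 15].

## 3 SYSTEM OVERVIEW OF PACER

At the start of a slot, *Pacer* reads the number of tuples each component has processed. It pauses a component if one of its input buffers is almost empty or one of its output buffers is almost full. It then computes a probability vector of prices and chooses a configuration for the remaining components.

The prices need two properties. A paused component must have negligible price, so that pausing costs little. The prices must also respond gently to any imbalance that the offline buffers can hold, so that foresight gains little.

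## 4 OPTIMIZATION FRAMEWORK

### 4.1 Modeling a Buffered Application

The application is a DAG with $M\ge2$ components, including its sources and its unique sink. Let $d$ be the hop distance in the underlying undirected graph, and let $D$ be its diameter.

Tuples are divisible. One unit of work consumes a tuple from every input and emits a tuple on every output. Up to a change of units, this describes maps, forks and joins with fixed, consistent selectivities. It excludes unions that mix their inputs in variable proportions.

In slot $t$, the controller chooses a configuration $\boldsymbol x(t)=(x_i(t))_i$ from a feasible set $\mathcal X$, such as the set satisfying a resource budget. Reconfiguration is free. Component $i$ then has capacity $y_{i,t}(x_i(t))$. A source has a single configuration. Its capacity is its offered load, and load that it does not admit is lost.

Let $N_i(t)$ be the work completed by component $i$ through slot $t$, with $N(0)=0$. A schedule with buffer size $B$ must satisfy
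$$
0\le N_i(t)-N_i(t-1)\le y_{i,t}(x_i(t)),\qquad
0\le N_i(t)-N_j(t)\le B\quad\text{for each edge }i\to j. \tag{1}
$$
As in [1], a tuple may cross several components within a slot.

### 4.2 Performance Evaluation

Let $\mathrm{ALG}(T)=N_{\rm sink}(T)$ be the online controller's output. Let $\mathrm{OPT}_b(T)$ be the supremum of this output over offline schedules with buffer size $b$. We seek the smallest $B/b$ for which
$$
\mathbb E[\mathrm{ALG}(T)]\ge(1-\varepsilon)\,\mathrm{OPT}_b(T)-o(T) \tag{2}
$$
holds uniformly over capacity sequences. We make two assumptions throughout.

**Assumption 1.** The DAG is layered: there are integers $r(i)$ with $r(j)=r(i)+1$ for every edge $i\to j$.

**Assumption 2.** All capacities lie in $[0,1]$, and $b\ge1$.

Chains and trees are layered. Any DAG becomes layered after inserting pass-through components, each with its own buffer. Assumption 2 says that an offline buffer can hold one slot's work.

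## 5 OPTIMIZATION ALGORITHM DESIGN

### 5.1 Algorithm Design

Fix $\varepsilon\in(0,1/4]$ and set
$$
\theta=\frac{\varepsilon}{10},\quad \delta=\frac{\theta}{M},\quad w=\lceil\log_2M\rceil,\quad
\Lambda=w+2\ln\frac{2M}{\delta},\quad U=1+\ln\Lambda,
$$
$$
\eta=\frac{\theta}{bU\sqrt{8(w+2)\ln(1/\theta)}},\qquad B=2+\frac{6\Lambda}{\eta}. \tag{3}
$$
Note that $\eta\le\theta$ and $B\ge b$. Define the *progress* of component $i$ by $F_i=N_i+r(i)B/2$. The buffer constraint in (1) becomes $|F_i-F_j|\le B/2$ for adjacent $i,j$.

*Pacer* looks for a component with little progress by zooming in from coarse to fine scales. A *trace* is a sequence of components $\omega=(c_w,\dots,c_1,c_0)$ with $d(c_0,c_k)\le U2^k$ for all $k$. It *ends* at $i=c_0$. For any $F\in\mathbb R^M$, its energy is
$$
E(\omega)=\eta F_i+\sum_{k=1}^w2^k\phi_k(i,c_k),\qquad \phi_k(i,c)=e^{d(i,c)/2^k}. \tag{4}
$$

The prefixes of traces form a tree. A node at level $k$ is a prefix $(c_w,\dots,c_{k+1})$, and its children specify $c_k$. The root has level $w$, and the leaves are the traces. Put $\Psi_\omega=E(\omega)$ at a leaf. At a node $\nu$ of level $k\in\{0,\dots,w\}$, put
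$$
\Psi_\nu=-2^k\ln\sum_{\nu'\text{ child of }\nu}e^{-\Psi_{\nu'}/2^k}. \tag{5}
$$

Walk down from the root, choosing child $\nu'$ with probability $e^{(\Psi_\nu-\Psi_{\nu'})/2^k}$. Let $P_F$ be the law of the resulting trace. The *price* $p_i(F)$ is the probability that the trace ends at $i$. All prices can be computed from the $M^{O(\log M)}$ nodes of the tree.

**Algorithm 1: Pacer.** In each slot $t=1,2,\dots$:

1. Compute $p(t)=p(F(t-1))$.
2. Pause every $i$ having a neighbor $j$ with $F_i(t-1)-F_j(t-1)>B/2-1$. Let $A_t$ be the set of other components.
3. Choose $\boldsymbol x(t)\in\mathcal X$ to maximize, exactly or approximately, $\sum_{i\in A_t}p_i(t)\,y_{i,t}(x_i)$.
4. Run every component of $A_t$ at its full capacity.

The accumulated error of Step 3 is
$$
\mathrm{Err}_T=\sum_{t=1}^T\sup_{\boldsymbol x\in\mathcal X}\sum_{i\in A_t}p_i(t)\big[y_{i,t}(x_i)-y_{i,t}(x_i(t))\big].
$$
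It is zero when the current capacity functions are known and Step 3 is exact. Offered loads need not be known, since they do not affect the maximizer.

### 5.2 Performance Analysis

**Theorem 1.** *Under Assumptions 1–2, for every $\varepsilon\in(0,1/4]$, Pacer is feasible with buffer size*
$$
B=O\!\left(\frac{b\sqrt{\log(1/\varepsilon)}}{\varepsilon}\,\sqrt{\log M}\,\log\frac M\varepsilon\,\log\log\frac M\varepsilon\right).
$$
*For every capacity sequence and every $T$,*
$$
\mathrm{ALG}(T)\ge(1-\varepsilon)\,\mathrm{OPT}_b(T)-\mathrm{Err}_T-3DB. \tag{6}
$$

**Proof.** The bound on $B$ follows from (3). For adjacent $i,j$, the difference $F_i-F_j$ can increase only if $i$ runs. In that case it starts at no more than $B/2-1$ and increases by at most one. Hence the schedule is feasible. We prove (6) in five steps.

***First, we record basic properties of the prices.*** Let $\nu_k$ be the level-$k$ prefix of $\omega$. Multiplying the transition probabilities gives
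$$
\ln P_F(\omega)=\sum_{k=0}^w\alpha_k\big(\Psi_{\nu_k}-E(\omega)\big), \tag{7}
$$
where $\alpha_k=2^{-k-1}$ for $k<w$ and $\alpha_w=2^{-w}$. These weights satisfy $\sum_{k\ge j}\alpha_k=2^{-j}$.

By the chain rule, $\nabla_F\Psi_{\rm root}=\eta\,p(F)$. By induction in (5), adding a vector $\Delta$ to $F$ changes every $\Psi_\nu$ by an amount between $\eta\min_i\Delta_i$ and $\eta\max_i\Delta_i$. Hence any piecewise linear curve $Y(t)$ with total increment $\Delta$ satisfies
$$
\min_i\Delta_i\le\int\langle p(Y),\dot Y\rangle\,dt\le\max_i\Delta_i. \tag{8}
$$
Also, by (7) and $\eta\le\theta$,
$$
e^{-\theta}p_i(F)\le p_i(F+\Delta)\le e^\theta p_i(F)\qquad\text{for }\Delta\in[0,1]^M. \tag{9}
$$

***Second, we show that a paused component has price at most $\delta$.*** Fix a component $i$. For $1\le k\le w+1$, let
$$
V_k=\sum_{c:\,d(i,c)\le U2^k}e^{-\phi_k(i,c)}.
$$
Every level-$k$ prefix of a trace ending at $i$ satisfies
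$$
\Psi_{\nu_k}\le\eta F_i+\sum_{j=k+1}^w2^j\phi_j(i,c_j)-\sum_{j=1}^k2^j\ln V_j.
$$
For $k=0$, this follows by keeping only the child $c_0=i$ in (5). For $k\ge1$, keep the children with $d(i,c_k)\le U2^k$ and apply the bound at level $k-1$. Substituting in (7), every trace ending at $i$ obeys
$$
P_F(\omega)\le\prod_{k=1}^w\frac{e^{-\phi_k(i,c_k)}}{V_k}. \tag{10}
$$

Write $S(\omega)=\sum_{k=1}^w\phi_k(i,c_k)$. Since $\phi_k=\phi_{k+1}^2$, we have $\phi_k/2\ge\phi_{k+1}-1/2$. Together with $V_1\ge1/e$ and $V_{w+1}\le M/e$, this gives
$$
\sum_{\omega\text{ ends at }i}P_F(\omega)\,e^{S(\omega)/2}
\le\prod_{k=1}^w\frac{e^{1/2}V_{k+1}}{V_k}\le Me^{w/2}.
$$
The traces ending at $i$ with $S>\Lambda$ therefore have total probability at most $Me^{(w-\Lambda)/2}=\delta/2$.

Now suppose $i$ is paused because of its neighbor $i'$, so that $\eta(F_i-F_{i'})>3\Lambda$. Take a trace $\omega$ ending at $i$ with $S(\omega)\le\Lambda$, and replace its endpoint by $i'$. The result $\omega'$ is a trace, because $d(i',c_k)\le2^k\ln\Lambda+1\le U2^k$. Using $2^k(e^{2^{-k}}-1)\le2$, we get
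$$
E(\omega')-E(\omega)\le-3\Lambda+2S(\omega)\le-\Lambda.
$$
The two traces have the same level-0 parent, so $P_F(\omega)\le e^{-\Lambda}P_F(\omega')$. The replacement is injective, so such traces have total probability at most $e^{-\Lambda}\le\delta/2$. Thus
$$
p_i(t)\le\delta\qquad\text{for all }i\notin A_t. \tag{11}
$$

***Third, we bound the sensitivity of the prices.*** Let $\chi=4(w+2)(\eta bU)^2=\theta^2/(2\ln(1/\theta))$. Suppose that $|G_i-G_j|\le b\,d(i,j)$ for all $i,j$. We claim that, for every $F$ and $\omega$,
$$
\frac{d^2}{d\kappa^2}\ln P_{F+\kappa G}(\omega)\ge-\chi. \tag{12}
$$
Let primes denote derivatives in $\kappa$. At a level-$k$ node, (5) gives
$$
\Psi_\nu'=\mathbb E[\Psi'_{\rm child}],\qquad
\Psi_\nu''=\mathbb E[\Psi''_{\rm child}]-2^{-k}\operatorname{Var}(\Psi'_{\rm child}).
$$
Each $\Psi'_{\rm child}$ is an average of values $\eta G_i$ over endpoints below $\nu$. These endpoints lie in a ball of radius $U2^{k+1}$. For $k<w$ its center is $c_{k+1}$, and for $k=w$ any center works. The variance is therefore at most $4^{k+1}(\eta bU)^2$.

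Second derivatives vanish at the leaves, so induction yields $\Psi_\nu''\ge-8\cdot2^k(\eta bU)^2$. Since $\sum_k\alpha_k2^k=(w+2)/2$, equation (7) proves (12).

***Fourth, we show that foresight gains little at these prices.*** Fix an offline schedule with buffer size $b$ and cumulative work $G(t)$. Interpolate $F$ and $G$ linearly within slots. Both are nondecreasing, and every $G(t)$ satisfies the hypothesis of (12).

Put $a=\mathrm{ALG}(T)$, $g=G_{\rm sink}(T)$ and $H=DB$. Every component has a directed path to the sink, so (1) gives
$$
a\le N_i(T)\le a+H,\qquad g\le G_i(T)\le g+H.
$$
We may assume $g\ge H$, since otherwise the desired comparison is trivial. Define
$$
Z(\kappa)=\int_0^T\big\langle p(F+\kappa G),\,\dot F+\dot G\big\rangle\,dt,\qquad K=\frac4\theta\ln\frac1\theta.
$$
Apply (8) to the curves $F+G$ and $F+KG$, using $\dot G\le K\dot G$. We obtain
$$
Z(1)\ge a+g,\qquad Z(K)\le a+H+K(g+H)\le3K\,Z(1). \tag{13}
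$$

By (12), each function $\kappa\mapsto e^{\chi\kappa^2/2}P_{F(t)+\kappa G(t)}(\omega)$ is log-convex. By Hölder's inequality, nonnegative sums and integrals preserve log-convexity. Hence $e^{\chi\kappa^2/2}Z(\kappa)$ is log-convex, and
$$
Z(1)\le e^{\chi(K-1)/2}\,Z(0)^{1-1/K}\,Z(K)^{1/K}.
$$
Combining this with (13) gives
$$
a+g\le Z(1)\le\exp\!\Big(\frac{\chi K}{2}+\frac{\ln(3K)}{K-1}\Big)Z(0)\le e^{2\theta}Z(0). \tag{14}
$$
Here $\chi K/2=\theta$, and $\theta\le1/40$ implies $\ln(3K)\le3\ln(1/\theta)\le\theta(K-1)$.

***Finally, we bound $Z(0)$ using the allocation rule.*** Let $\Delta F_t$ and $\Delta G_t$ be the increments in slot $t$. On $A_t$, compare the offline configuration with the choice in Step 3. Outside $A_t$, use (11). Summing over slots gives
$$
\sum_t\langle p(t),\Delta G_t\rangle\le\sum_t\langle p(t),\Delta F_t\rangle+\mathrm{Err}_T+\delta M(g+H).
$$
By (8), $\int\langle p(F),\dot F\rangle\,dt\le a+H$. Passing between sums and integrals with (9), we get
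$$
Z(0)\le(1+e^{2\theta})(a+H)+e^\theta\big(\mathrm{Err}_T+\theta(g+H)\big).
$$
Insert this in (14). Since $e^{3\theta}\le2$ and $2e^{4\theta}-1\le e^{8\theta}$,
$$
(1-2\theta)\,g\le e^{8\theta}\,(a+\mathrm{Err}_T+3H).
$$
As $(1-2\theta)e^{-8\theta}\ge1-10\theta=1-\varepsilon$, taking the supremum over offline schedules proves (6). □

Theorem 1 holds on every sample path, so Step 3 may use any estimator. This gives regret bounds against the buffered dynamic optimum. Below, $\tilde O$ hides logarithmic factors in $M$ and $T$.

**Corollary 1.** *Under Assumptions 1–2, let $T\ge16bD$ and $\varepsilon=\sqrt{bD/T}$. Pacer uses buffers of size $\tilde O(\sqrt{bT/D})$ and satisfies*
$$
\mathrm{OPT}_b(T)-\mathrm{ALG}(T)\le\tilde O(\sqrt{bDT})+\mathrm{Err}_T.
$$
*Moreover, with $i$ ranging over non-source components:*

*(a) If Step 3 exactly maximizes using the previous slot's capacities, then $\mathrm{Err}_T\le1+2\sum_{t=2}^T\max_i\|y_{i,t}-y_{i,t-1}\|_\infty$.*

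*(b) If it exactly maximizes using upper bounds $\bar y_{i,t}\ge y_{i,t}$, and $\sum_{t:\,i\in A_t}\big(\bar y_{i,t}(x_i(t))-y_{i,t}(x_i(t))\big)^2\le C_T$ for every $i$, then $\mathrm{Err}_T\le\sqrt{MC_TT}$.*

**Proof.** The first claim follows from (6) and $\mathrm{OPT}_b(T)\le T$. In (a), the first slot contributes at most one. Each later slot contributes at most twice the uniform error in its objective, and the prices sum to one. In (b), slot $t$ contributes at most $\sum_{i\in A_t}p_i(t)\big(\bar y_{i,t}(x_i(t))-y_{i,t}(x_i(t))\big)$. Apply Cauchy–Schwarz with $\sum_{t,i}p_i(t)^2\le T$. □

For fixed capacity functions, Gaussian-process upper confidence bounds give $C_T=O(\beta_T\Gamma_T)$ on their confidence event [16]. Here $\beta_T$ is the confidence parameter and $\Gamma_T$ is the maximum information gain, as in [1].

## 6 WORST-CASE EVALUATION

We now show that the exponent $3/2$ cannot be reduced, even with unlimited computation.

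**Theorem 2.** *There are absolute constants $c>0$ and $M_0$ with the following property. For every $M\ge M_0$, there is a layered DAG with at most $M$ components such that, whenever $b\ge1$, $\varepsilon\in(0,1/4]$ and*
$$
B\le\frac{c\,b\log^{3/2}M}{\varepsilon\sqrt{\log(1/\varepsilon)}},
$$
*no online controller with buffer size $B$ satisfies (2). This holds with one divisible resource and concave, nondecreasing capacities, even if the controller is randomized and sees the current capacities.*

**Proof.** We make the cost of work fluctuate like a martingale on many scales. An online controller gains nothing from these fluctuations in expectation, while an offline schedule profits on all scales simultaneously.

***First, we construct the application.*** Let $m=\lfloor\log_6M\rfloor$. Consider pairs $(r,s)$ with $r\in\{0,\dots,3^m\}$ and $s\in\{-1,1\}^m$. Identify $(r,s)$ and $(r,s')$ if $s_\ell=s'_\ell$ whenever $3^\ell\nmid r$. The classes $[r,s]$ are the components, and the edges are $[r,s]\to[r+1,s]$. This DAG is layered, has one source and one sink, and has at most $(3^m-1)2^m+2\le6^m$ components.

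***Second, we define random capacities.*** Set
$$
v=\frac1{\sqrt{8m\ln(1/\varepsilon)}},\qquad
\lambda=\frac{48\varepsilon}{mv},\qquad
n=\Big\lfloor\frac1{4\lambda^2}\Big\rfloor,\qquad
\tau=\frac{nb}{v}.
$$
Since $\varepsilon\sqrt{\ln(1/\varepsilon)}$ is bounded, a large enough absolute $M_0$ ensures $\lambda\le1/2$. Then $n\ge1/(8\lambda^2)$, and
$$
\varepsilon\tau\ge\frac{b\,m^{3/2}}{8\cdot48^2\,\varepsilon\sqrt{8\ln(1/\varepsilon)}}.
$$
It therefore suffices to treat $B\le\varepsilon\tau$.

We describe the input in a continuous time $u$, which we later divide into slots. The input repeats independent *passes* of duration $3^m\tau$. In each pass, a *front* $\rho$ visits layers $0,\dots,3^m-1$ in order, spending time $\tau$ at each.

Scale $\ell\in\{1,\dots,m\}$ is *active* when $\rho\bmod3^\ell\in[3^{\ell-1},2\cdot3^{\ell-1})$. Each scale is thus active one third of the time. Divide each of its active periods into $n$ *rounds* of duration $3^{\ell-1}b/v$.

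Each scale has a bias $\mu_\ell\in[-1,1]$, which is reset to zero whenever $\rho$ reaches a multiple of $3^\ell$. At the midpoint of each round, an independent fair sign $\xi$ updates it by
$$
\mu_\ell\leftarrow\mu_\ell+\lambda\xi\,(1-|\mu_\ell|). \tag{15}
$$
There are $n$ martingale updates between resets. Hence $\mathbb E\mu_\ell^2\le n\lambda^2\le1/4$, and $\mathbb E|\mu_\ell|\le1/2$ at all times.

Let $\pi$ be the law of $[\rho,s]$ when the signs $s_\ell$ are independent with means $\mu_\ell$. Choose a slot duration $\zeta\le1/(1+2mv)$ such that $b/(2v\zeta)$ is an integer. All the events above then occur at slot boundaries.

The budget is $\sum_ix_i\le1$ with $x_i\ge0$. The capacities are $y_i(x_i)=\min\{1,\zeta x_i/\pi_i\}$, with $y_i\equiv1$ if $\pi_i=0$. The source has load $\zeta$ when $\rho=0$ and load one otherwise. The work vectors that these capacities allow in one slot are exactly
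$$
\{\Delta:\ 0\le\Delta_i\le1\ \text{for all }i,\ \ \langle\pi,\Delta\rangle\le\zeta\}. \tag{16}
$$
The first pass is preceded by a warm-up of $\lceil3^mb\rceil$ slots in which all capacities equal one.

***Third, we bound the online output.*** Track $\langle\pi,N\rangle$, which is at least $N_{\rm sink}$.

- By (16), processing increases it by at most $3^m\tau$ per pass.
- An update (15) changes it by zero in conditional expectation, since $\pi$ is affine in each $\mu_\ell$.
- Advancing the front cannot increase it, since $N_{[\rho+1,s]}\le N_{[\rho,s]}$.
- A reset leaves $\pi$ unchanged, since $s_\ell$ is ignored at that layer.
- Returning the front to the source increases it by at most $3^mB$.

After $J$ passes, therefore,
$$
\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\,J3^m\tau+\lceil3^mb\rceil. \tag{17}
$$

***Fourth, we construct an offline schedule.*** Measure $u$ from the end of the warm-up. Let $a_\ell(u)=0$ while scale $\ell$ is inactive. In a round with sign $\xi$, let $a_\ell$ move linearly from zero to $\xi3^{\ell-1}b/2$ at the midpoint, and then linearly back to zero. Its speed is $v$. This anticipation of $\xi$ is the only use of foresight.

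Let $I_\ell=[j3^\ell,(j+1)3^\ell]$ with $j=\lfloor\rho/3^\ell\rfloor$, and put
$$
\psi_\ell(r)=\min\{1,\ 3^{1-\ell}\operatorname{dist}(r,\mathbb R\setminus I_\ell)\}.
$$
Define
$$
W_{[r,s]}=z+\sum_{\ell=1}^m a_\ell\,s_\ell\,\psi_\ell(r),\qquad
\dot z=1-\varepsilon-\sum_{\ell=1}^m\mu_\ell\,\dot a_\ell,\qquad z(0)=0.
$$
This is well defined on components, because $\psi_\ell(r)=0$ when $3^\ell\mid r$. It is continuous in time, because $I_\ell$ changes only while $a_\ell=0$.

The function $\psi_\ell$ varies only on the outer thirds of $I_\ell$. If $k<\ell$ are both active, then $I_k$ lies in the middle third of $I_\ell$. So at most one active scale varies across any edge, and adjacent values of $W$ differ by at most $b/2$. The running maximum $\widehat W_i(u)=\max_{u'\le u}W_i(u')$ inherits this bound. Thus
$$
G_i=\widehat W_i+(3^m-r(i))\,b/2
$$
is nondecreasing and respects buffers of size $b$. Its initial value is reached by linear growth from zero during the warm-up.

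It remains to check (16). Within a slot, $\dot W$ is constant, and $G_i$ increases by at most $\zeta(\dot W_i)_+\le\zeta(1+2mv)\le1$. At the front, $\psi_\ell(\rho)=1$ for every active scale, so
$$
\dot W_{[\rho,s]}=1-\varepsilon+X,\qquad X=\sum_\ell\dot a_\ell\,(s_\ell-\mu_\ell).
$$
Fix the entire input and draw $s$ as in the definition of $\pi$. Then $X$ is a sum of independent centered terms, each with range at most $2v$. Hoeffding's inequality gives $\Pr(X\le-q)\le e^{-q^2/(2mv^2)}=\varepsilon^{4q^2}$ for $q\ge0$. Therefore
$$
\langle\pi,(\dot W)_+\rangle
=1-\varepsilon+\int_{1-\varepsilon}^\infty\Pr(X\le-q)\,dq
\le1-\varepsilon+\int_{1/2}^\infty\varepsilon^{2q}\,dq\le1.
$$
Hence $G$ is feasible for every realization of the input.

***Finally, we compute the offline gain.*** By (15), a round of scale $\ell$ contributes
$$
-\int\mu_\ell\,\dot a_\ell\,du=\lambda\,(1-|\mu_\ell^-|)\,3^{\ell-1}b/2
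$$
to $z$, where $\mu_\ell^-$ is the bias before the update. In expectation, this is at least $\lambda v/4$ per unit of active time. Over a pass, the $m$ scales therefore add at least $m\lambda v/12=4\varepsilon$ to the average rate of $z$. Since $G_{\rm sink}\ge z$,
$$
\mathbb E[\mathrm{OPT}_b]\ge(1+3\varepsilon)\,J3^m\tau. \tag{18}
$$

For $\varepsilon\le1/4$, we have $(1-\varepsilon)(1+3\varepsilon)-(1+\varepsilon)\ge\varepsilon/4$. By (17) and (18), $\mathbb E[(1-\varepsilon)\mathrm{OPT}_b-\mathrm{ALG}]$ grows at least linearly in $J$. This contradicts (2) averaged over the input. □

## 7 CONCLUSION

We studied how much buffer replaces foresight in layered fork-join applications whose current capacities are known. For each fixed throughput loss $\varepsilon\le1/4$, the worst-case buffer factor is $\log^{3/2}M$, up to a factor $O(\log\log M)$. We have not closed that gap or the logarithmic gaps in $1/\varepsilon$, and our lower bound does not apply to chains. We have also not implemented *Pacer*. A polynomial-time price rule, the optimal factor for chains, and extensions to unions and reconfiguration costs remain open.
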